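# HOW MUCH IS FORESIGHT WORTH? SHARP PROPHET INEQUALITIES FOR NONEXPANSIVE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

A real, time-homogeneous Markov chain is observed for at most $n$ steps. The payoff is the excess, if any, of the state at stopping over a fixed level. If a step does not increase distances in $\alpha$th mean, $\alpha>1$, then foresight multiplies the value by at most Hardy's constant $(\alpha/(\alpha-1))^\alpha$, and games based on success runs show that no smaller constant will do. For independent chains of this kind, observed in a fixed order under a matroid constraint, the exact constant is larger by one. For a chain started at the fixed level, Hardy's constant can be approached without knowledge of the law, from a number of sample paths that does not depend on $n$. A dimension-free bound, not claimed to be exact, is obtained for distance payoffs of time-varying nonexpansive chains in metric spaces.

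**1. Introduction.** A negotiator whose position rises and falls with events must choose the moment to settle. Starr [15] found the best moment in two coin tossing games. In the first the position is the current run of heads. In the second it is a stake which is doubled at each head and lost at each tail. A prophet, who knew the tosses in advance, would settle at the peak. We ask what fraction of the prophet's return can be secured without foresight, and what feature of the dynamics guarantees it.

To formalize, let
$$X_k=f(X_{k-1},\xi_k),\qquad k\ge1, \tag{1}$$
where $f$ is measurable, the $\xi_k$ are independent and identically distributed, and the state space is a real interval. We write $X_k^x$ for the chain started at $x$, using the same $\xi_k$ for all $x$, and assume $E(X_k^x)^+<\infty$. A policy is a stopping time $t$ with values in $\{0,\dots,n,\infty\}$. For a given level $w$ its payoff is $(X_t-w)^+$, taken to be zero when $t=\infty$. The prophet receives $(M_n-w)^+$, where $M_n=\max_{0\le k\le n}X_k$.

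Call the chain *nonexpansive of order* $\alpha$, $1\le\alpha\le\infty$, if
$$\|f(x,\xi_1)-f(y,\xi_1)\|_\alpha\le|x-y|\qquad\text{for all }x,y. \tag{2}$$
Any transition kernel on an interval which does not increase the Wasserstein distance of order $\alpha$ has such a representation, by quantile functions. No monotonicity or stationarity is required. If heads has probability $p=1-q$, Starr's run is nonexpansive of order $\infty$. For $p\le\frac12$ his stake is nonexpansive of order $\log_2(1/p)$.

Our main result (Theorem 1) is that (2), with $\alpha>1$, implies
$$E(M_n-w)^+\le\Big(\frac{\alpha}{\alpha-1}\Big)^{\alpha}\sup_t E(X_t-w)^+ \tag{3}$$
for every starting point, level and horizon. The constant is read as $e$ when $\alpha=\infty$. It is exact for every $\alpha$, and the worst cases are games of Starr's two types. At $\alpha=1$, which includes doubling on a fair coin, no constant exists. Sections 4, 5 and 6 treat several independent chains, an unknown law, and time-varying chains in metric spaces.

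Starr's exact solutions were extended by Ross [13] and Ferguson [4]. Comparison with a prophet began with the factor 2 of Krengel, Sucheston and Garling [10] for independent nonnegative rewards. There is no constant under arbitrary dependence [5]. Bounds are known under negative dependence [12], and in terms of the sparsity or strength of the dependence in the models of [6] and [11].

The closest results concern random walks. For an infinite horizon the constant $e$ follows from Darling, Liggett and Taylor [2]. For a finite horizon Klass [7] obtained $2-1/n$ when the mean is zero, and Wittmann [16], as quoted in [8], secured the fraction $0.317$ in general. Kleer, van Leeuwaarden and Noordenbos [8] study walks known only through samples. Random walks form one part of the case $\alpha=\infty$ of (3). Our concern is with steps that depend on the state, where the renewal structure of the ladder heights is lost and where, for finite $\alpha$, the constant is no longer $e$.

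The constants in (3) also occur in static pricing, as bounds on the ratio of a mean to the best revenue from a posted price [3], [14]. That problem corresponds to a single run along a known trajectory.

**2. The policy.** Define
$$m_n(x)=E\max_{0\le k\le n}X_k^x,\qquad r_n(x)=m_n(x)-x .$$
Thus $r_n(x)$ is the further gain that the prophet expects in state $x$ with $n$ steps to go. We say that the chain has *sensitivity at most* $L$, $1\le L<\infty$, if
$$m_n(y)-m_n(x)\le L(y-x)\qquad(x<y,\ n\ge0). \tag{4}$$
We shall see that (2) implies (4) with $L=\alpha/(\alpha-1)$. Throughout, put
$$\beta=L-1,\qquad C=C(L)=L^{L/(L-1)},\qquad C(1)=e .$$
For $L=\alpha/(\alpha-1)$ this is the constant in (3). Bernoulli's inequality gives
$$C\ge L+1. \tag{5}$$
The policy to be studied is
$$\tau=\text{least }k\le n\text{ for which }\quad X_k-\frac{r_{n-k}(X_k)}{L}>w, \tag{6}$$
with $\tau=\infty$ if there is no such $k$.

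The form of (6) is suggested by Starr's two optimal boundaries, equations (15) and (23) of [15]. Each compares an index of the position with a level determined by the value of starting again. In the first game the index is the run length minus $p/q$. Here $L=1$, and $p/q$ is the expected further gain on the current run.

In the second game, for $p<\frac12$, the index is the stake $x$ multiplied by $(q-p)/q$. Here (4) holds with $L=q/(q-p)$, the expected further gain on the current run is $\beta x$, and the index equals $x-\beta x/L$. Both indices are therefore the position less $1/L$ times an expected further gain.

**3. The value of the policy.** The proof of (3) rests on three lemmas. To state the second, define
$$g(a)=C^{-1}(1-\beta a)^{-1/\beta}\quad(0\le a\le1/L),\qquad g(a)=a\quad(a\ge1/L),$$
where the first expression means $e^{a-1}$ if $\beta=0$. For $y\ge0$ put $G(y,r)=rg(y/r)$ when $r>0$, and $G(y,0)=y$.

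LEMMA (A). *Suppose (2) holds with $\alpha>1$, and let $L=\alpha/(\alpha-1)$ and $D=\sup_{k\ge0}|X_k^x-X_k^y|$. Then for every event $\Gamma$,*
$$E[D;\Gamma]\le L|x-y|\,P(\Gamma)^{1/L}.$$
*In particular $ED\le L|x-y|$, and (4) holds.*

For $\alpha=\infty$ we have $D\le|x-y|$ almost surely. Otherwise $|X_k^x-X_k^y|^\alpha$ is a nonnegative supermartingale, so that $P(D>s)\le(|x-y|/s)^\alpha$. Hence
$$E[D;\Gamma]\le\int_0^\infty\min\{P(\Gamma),(|x-y|/s)^\alpha\}\,ds=L|x-y|\,P(\Gamma)^{1/L}.$$

LEMMA (B). *For $y',r'\ge0$,*
$$(y'+r')/C\le G(y',r')\le\max(y',r'/L). \tag{7}$$
*If also $0<Ly\le r$, $y'\ge y$ and $r'\le r+\beta(y'-y)$, then*
$$g(y/r)\,(y'-y+r')\le G(y',r'). \tag{8}$$

For proof, observe that on $[0,1/L]$ the function $g$ is convex, increases from $1/C$ to $1/L$, and satisfies $(1-\beta a)g'(a)=g(a)$. Its range there gives the upper bound in (7). Since $g'(1/L)=1$, the function $g$ is convex on $[0,\infty)$, with $0<g'\le1$. Its tangent at $a$ gives
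$$G(y',r')\ge g(a)r'+g'(a)(y'-ar'),$$
which is valid also when $r'=0$. The choice $a=0$ proves the lower bound in (7). The choice $a=y/r$ proves (8), since then $y'-ar'\ge(1-\beta a)(y'-y)$.

The third lemma concerns any real sequence $Z_0,\dots,Z_n$ adapted to a filtration $(\mathcal F_k)$, with $EZ_k^+<\infty$. Put
$$R_k=E\Big(\max_{k\le j\le n}Z_j-Z_k\,\Big|\,\mathcal F_k\Big),\qquad Y_k=\max(0,Z_0,\dots,Z_k),\qquad Y_{-1}=0,$$
and call $k$ a *record* if $Z_k>Y_{k-1}$.

LEMMA (C). *Suppose that*
$$R_k-R_j\le\beta(Z_k-Z_j)\qquad\text{whenever }j<k\text{ are records.} \tag{9}$$
*Let $t$ be a stopping time with values in $\{0,\dots,n,\infty\}$ such that $LZ_k\le R_k$ at every record $k<t$. Then*
$$E\Big[\min\Big\{\max\Big(Z_t,\frac{R_t}L\Big),\ \frac{E(Y_n\mid\mathcal F_t)}L\Big\};\ t\le n\Big]\ge\frac{EY_n}{C}. \tag{10}$$

To prove this, let $H_k=E(Y_n-Y_k\mid\mathcal F_k)$, with $\mathcal F_{-1}$ trivial. For $k\ge0$ we have $H_k\le R_k$, with equality at records. Put $\theta_{-1}=1/C$. For $0\le k\le n$ with $k<t$, let $\theta_k=g(Z_k/R_k)$ if $k$ is a record, and $\theta_k=\theta_{k-1}$ otherwise. By the assumption on $t$ these numbers are well defined and at most $1/L$. On $\{t\ge k\}$ define
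$$Q_k=\theta_{k-1}E(Y_n-Y_{k-1}\mid\mathcal F_k)=\theta_{k-1}(Y_k-Y_{k-1}+H_k).$$

If $k\le t$ is a record, then
$$Q_k\le G(Z_k,R_k). \tag{11}$$
For the first record this is (7). For a later record it follows from (8) and (9), with $(y,r)=(Z_j,R_j)$ and $j$ the preceding record.

Consequently $Q_k\le\theta_kH_k$ on $\{t>k\}$. Indeed at a record this is (11), and at other times there is equality. Since $\theta_{k-1}1_{\{t\ge k\}}$ is $\mathcal F_{k-1}$-measurable,
$$E[\theta_{k-1}H_{k-1};\,t>k-1]=E[Q_k;\,t\ge k]\le E[Q_k;\,t=k]+E[\theta_kH_k;\,t>k].$$
Summing over $0\le k\le n$ and using $H_n=0$, we obtain $EY_n/C\le E[Q_t;\,t\le n]$.

If $t$ is a record, (11) and (7) give $Q_t\le\max(Z_t,R_t/L)$. If it is not, then $Q_t=\theta_{t-1}H_t\le R_t/L$. In either case $Q_t\le E(Y_n\mid\mathcal F_t)/L$ by definition, and (10) follows.

THEOREM 1. *If the chain (1) has sensitivity at most $L$, then for every starting point, level $w$ and horizon $n$, the policy (6) satisfies*
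$$E(M_n-w)^+\le C(L)\,E(X_\tau-w)^+.$$
*In particular, (3) holds for every chain which is nonexpansive of order $\alpha\in(1,\infty]$. For each such $\alpha$, no smaller constant is valid for all these chains, starting points, levels and horizons. For $\alpha=1$ no finite constant is valid.*

For proof, take $Z_k=X_k-w$, so that $R_k=r_{n-k}(X_k)$. If $j<k$ are records, then $X_j<X_k$, and
$$m_{n-k}(X_k)\le m_{n-j}(X_k)\le m_{n-j}(X_j)+L(X_k-X_j).$$
This is (9). We have $LZ_k\le R_k$ before $\tau$, and $Z_\tau>R_\tau/L\ge0$ when $\tau\le n$. The inequality therefore follows from (10), and (3) from Lemma (A).

To see that the constant is exact for $\alpha=\infty$, let a head replace $x$ by $x+1$ and a tail replace it by $0$. Take $X_0=w=n$. No positive payoff is possible after the first tail, so the value is
$$\max_{j\le n}jp^j\le\frac1{e\log(1/p)}.$$
The prophet expects $p+\dots+p^n$. On letting $n\to\infty$ and then $p\uparrow1$, the ratio tends to $e$.

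For $1<\alpha<\infty$, let a head multiply the state by $\lambda>1$ and a tail replace it by $0$, with $p=\lambda^{-\alpha}$. Then (2) holds. Take $X_0=w=1$. The value is at most
$$\sup_{s\ge1}(s-1)s^{-\alpha}=(\alpha-1)^{\alpha-1}\alpha^{-\alpha},$$
whereas the prophet expects
$$\sum_{j=1}^n(\lambda^j-\lambda^{j-1})\lambda^{-\alpha j}\ \longrightarrow\ \frac{\lambda-1}{\lambda^\alpha-\lambda}\qquad(n\to\infty).$$
As $\lambda\downarrow1$ this tends to $1/(\alpha-1)$, and the ratio tends to the constant in (3).

Finally, take $\lambda=2$, $p=\frac12$, $X_0=1$ and $w=0$. The chain is a martingale and is nonexpansive of order 1. Its value is 1, while $EM_n=1+n/2$. This completes the proof.

By monotone convergence (3) holds also for an infinite horizon. Condition (4) is wider than (2) with $\alpha>1$. For example, if $E|f(x,\xi_1)-f(y,\xi_1)|\le\rho|x-y|$ with $\rho<1$, then summing over the steps gives (4) with $L=1/(1-\rho)$. For affine recursions there is a converse.

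COROLLARY 1. *Fix the law of a variable $A\ge0$ with $EA\le1$. Consider all chains $X_k=A_kX_{k-1}+B_k$ in which the pairs $(A_k,B_k)$ are independent and identically distributed, $A_1$ has the given law, and $E|B_1|<\infty$. Put $L=E\sup_{k\ge0}A_1\cdots A_k$. A prophet inequality holds uniformly over these chains, starting points, levels and horizons if and only if $L<\infty$. The best constant then lies between $L$ and $L^{L/(L-1)}$.*

Indeed $X_k^y-X_k^x=A_1\cdots A_k(y-x)$, which gives (4). Conversely, take $B_k=0$, $X_0=1$ and $w=0$. The chain is a supermartingale with value 1, and $EM_n\uparrow L$.

COROLLARY 2. *Let $dX=\mu(X)\,ds+\sigma(X)\,dW$ on the line, with Lipschitz coefficients and a fixed starting point. Suppose that for some $1<\alpha<\infty$ and all $x,y$,*
$$(x-y)(\mu(x)-\mu(y))+\tfrac12(\alpha-1)(\sigma(x)-\sigma(y))^2\le0 .$$
*Then (3) holds in continuous time on every interval $[0,T]$.*

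The difference of two solutions driven by the same $W$ equals $(x-y)\exp\{\int(\tilde\mu-\frac12\tilde\sigma^2)\,ds+\int\tilde\sigma\,dW\}$, where $\tilde\mu$ and $\tilde\sigma$ are bounded difference quotients. The hypothesis makes the $\alpha$th power of its absolute value a supermartingale. We may thus apply Theorem 1 along dyadic grids and pass to the limit.

REMARK. When $\alpha=\infty$ a cost $c\ge0$ per step may be included. For $Z_k=X_k-ck$, the quantity $R_k$ equals $E\max_{i\le n-k}(X_i^x-x-ci)$ at $x=X_k$. This is nonincreasing in both $x$ and $k$, and $X_k$ increases along the records of $Z$. Hence (9) holds with $\beta=0$, and
$$E\max_{k\le n}(X_k-ck)^+\le e\,\sup_tE(X_t-ct)^+ .$$
The positive part on the right is needed. Without it, Starr's first game has value zero when $p\le c<1$.

**4. Several fronts.** Suppose now that there are finitely many independent chains $X^i$ of the form (1). Each has its own law and horizon $n_i$, and may have a random initial state independent of its steps. We assume that its maximum $M^i$ satisfies $E(M^i)^+<\infty$.

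The terms of these sequences are shown one at a time, in any fixed order which respects the order within each sequence. On seeing $X_k^i$ we may settle on front $i$ and receive $X_k^i$. Each front may be settled once, and the set of settled fronts must be *feasible*, that is, independent in a given matroid. The prophet expects
$$\Phi_0=E\max_{S\text{ feasible}}\ \sum_{i\in S}(M^i)^+ .$$

THEOREM 2. *If each chain has sensitivity at most $L$, some policy has expected payoff at least $\Phi_0/(1+C)$. The constant $1+C$ is exact, even for two chains nonexpansive of order $L/(L-1)$, of which only one may be settled.*

We use the prices of Kleinberg and Weinberg [9], who obtained the constant 2 when each front consists of one observation. Let $(\omega_i)$ be an independent copy of $((M^i)^+)$. For feasible $S$, let $\varphi(S)$ be the largest $\omega$-weight of a set $T$, disjoint from $S$, for which $S\cup T$ is feasible. Put $\Phi(S)=E\varphi(S)$ and
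$$\pi_i(S)=\frac{\Phi(S)-\Phi(S\cup\{i\})}{1+C}\ge0$$
if $i\notin S$ and $S\cup\{i\}$ is feasible. Otherwise put $\pi_i(S)=\infty$. By Lemmas 2 and 3 and inequality (12) of [9], $\pi_i(S)$ is nondecreasing in $S$, and
$$\sum_{i\in T}\pi_i(S)\le\frac{\Phi(S)}{1+C}\qquad\text{if }S\cap T=\emptyset\text{ and }S\cup T\text{ is feasible.} \tag{12}$$

Our policy settles front $i$ as soon as the inequality in (6) holds for that chain with $w=\pi_i(S)$, where $S$ is the set settled so far. Let $S^*$ be the final set. Split each payoff into the current price and a nonnegative surplus. The prices telescope to
$$\frac{\Phi_0-\Phi(S^*)}{1+C}. \tag{13}$$

The new difficulty is that the price of a front can rise while its chain is running. Let $S^i$ be the final set obtained by running the same policy but ignoring front $i$. The two runs agree until $i$ is settled, and so $S^i=S^*$ when $i\notin S^*$.

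Condition on all the other chains, and put $w=\pi_i(S^i)$. Until it is settled, front $i$ is offered nonrandom prices $w_k\le w$. Suppose $w<\infty$, put $Z_k=X_k^i-w$, and let $t$ be the step at which front $i$ is settled. Then $LZ_k\le R_k$ for $k<t$, and the surplus satisfies
$$X_t^i-w_t\ge\max(Z_t,R_t/L).$$
By Lemma (C), the expected surplus on front $i$ is at least $C^{-1}E(\omega_i-\pi_i(S^i))^+$. The case $w=\infty$ contributes nothing to this bound.

If $T$ attains $\varphi(S^*)$, then (12) gives
$$\sum_i(\omega_i-\pi_i(S^i))^+\ge\sum_{i\in T}(\omega_i-\pi_i(S^*))\ge\varphi(S^*)-\frac{\Phi(S^*)}{1+C}.$$
Since $\omega$ is independent of $S^*$, the total expected surplus is at least $E\Phi(S^*)/(1+C)$. Adding the expectation of (13) proves the bound.

For exactness, take one of the nearly extremal games in the proof of Theorem 1. Let its starting point be $x$, its level $w$, its value $v$, and the prophet's return $v'$. Started from $0$ instead, its chain does not exceed $w$ within the horizon.

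Let the first front offer the amount 1, once, before anything else is seen. On the second front, start the chain at $x$ with probability $\varepsilon$ and at $0$ otherwise, and pay $(X_k-w)/(\varepsilon v)$. This change of scale preserves (2). No policy expects more than 1, while the prophet expects at least $1-\varepsilon+v'/v$, which can be made arbitrarily close to $1+C$.

**5. An unknown law.** Starr closes by raising the case of an unknown coin. We shall let the whole transition law be unknown and suppose, as in [8], that $K$ independent paths $(X_0,\dots,X_n)$ have been seen beforehand. For finite-horizon random walks the fraction $\frac14$ is obtained in [8].

The index in (6) cannot be estimated uniformly over our class, since most of $EM_n$ may come from events too rare to appear in the sample. Nevertheless the full constant can be recovered.

THEOREM 3. *Let $1<\alpha\le\infty$ and $L=\alpha/(\alpha-1)$. There is a number $a_\alpha$ with the following property. For all $n$ and $K\ge1$ there is a randomized policy $t$, using only $\alpha$, $n$, the $K$ sample paths and the states observed so far, such that*
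$$EX_t^+\ge\big(C^{-1}-a_\alpha K^{-1/(9L)}\big)\,EM_n$$
*for every chain (1) which is nonexpansive of order $\alpha$ and starts at $0$. The expectation on the left includes the sample.*

The limit $C^{-1}$ cannot be improved, as is seen by translating the extremal games of Section 3. We have not tried to optimize the exponent. The idea is to fit a policy to the sample subject to its stopping rather seldom, so that it is usually still in play when a rare event occurs.

For proof, write $M=M_n$ and $m=EM$, and put $N=\lfloor K^{1/9}\rfloor$ and $J=N^2$. By enlarging $a_\alpha$ we may assume $N\ge2$. Let $u$ be the largest state in the first $N$ sample paths, and set
$$U=Nu,\qquad\delta=u/J,\qquad\eta=P(M>u\mid u).$$
Then
$$Eu\le Nm,\qquad E\eta\le1/(N+1), \tag{14}$$
the latter by symmetry. We argue conditionally on $u$ until the end of the proof. Put $m_U=E\min(M,U)$ and $m^U=E(M-U)^+$, so that $m=m_U+m^U$.

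A *boundary* is a sequence $b_0\ge\dots\ge b_n$ in the grid $\{0,\delta,\dots,u\}$. Its policy $t=t_b$ stops at the first $k$ for which $X_k$ exceeds both $b_k$ and all earlier states. Define
$$A_b=\{t\le n,\ X_t\le u\},\qquad A_b'=\{t\le n,\ X_t>u\}.$$
The *score* $s_b\in[0,U]$ is $\delta\lfloor X_t/\delta\rfloor$ on $A_b$, is $\min(M,U)/L$ on $A_b'$, and is zero otherwise. The *top boundary* $b\equiv u$ has $A_b$ empty. A *mixture* is a random choice of boundary, and its scores and probabilities are the corresponding averages. If $u=0$, only the top boundary exists and its score vanishes. Steps (i) and (iii) below are then trivial, with $\Delta=0$.

(i) *Some mixture has $P(A_b)\le1/C$ and $Es_b\ge m_U/C-5\delta$.*

Fix a grid point $w$ and define
$$h_k(x)=E\min\Big(U,\max_{j\le n-k}X_j^x\Big),\qquad\rho_k(x)=h_k(x)-x-L(x-w).$$
By Lemma (A), $h_k$ has Lipschitz constant at most $L$. Thus $\rho_k$ is decreasing in $x$, with Lipschitz constant at most $3L$. It is also nonincreasing in $k$, and $\rho_k(w)\ge0$. Let $b_k$ be the largest grid point at which $\rho_k\ge0$. This defines a boundary.

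We apply Lemma (C) to $Z_k=\min(X_k,U)-w$, for which $R_k=h_k(X_k)-\min(X_k,U)$. Condition (9) follows as in Theorem 1 if $X_k<U$, and from $R_k=0$ otherwise. At a record $k<t$ we have $X_k\le b_k$. Hence $\rho_k(X_k)\ge0$, which says that $LZ_k\le R_k$.

On $A_b$ the point $b_t+\delta$ belongs to the grid, so that $\rho_t(X_t)\le\rho_t(b_t)\le3L\delta$. Therefore
$$\max(Z_t,R_t/L)\le X_t-w+3\delta\le s_b-w+4\delta\qquad\text{on }A_b.$$
On $A_b'$ we use the other term in (10), together with $Y_n\le\min(M,U)$. It follows that $Es_b-wP(A_b)\ge(m_U-w)/C-4\delta$.

Consequently, for every $w\ge0$ some boundary satisfies
$$Es_b-wP(A_b)\ge(m_U-w)/C-5\delta. \tag{15}$$
For $w\le u$, round $w$ up to the grid. For $w>u$, use the top boundary, whose expected score is at least $E(\min(M,U)-w)^+/L$.

Now let $\ell(z)$ be the largest expected score of a mixture with $P(A_b)\le z$. This function is concave and nondecreasing on $[0,\infty)$, so it has a supergradient $w\ge0$ at $1/C$. With the boundary in (15),
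$$\ell(1/C)\ge Es_b-wP(A_b)+w/C\ge m_U/C-5\delta ,$$
which proves (i).

(ii) *Let $\eta_1=\eta+L/(N-1)$. Every boundary, and hence every mixture, satisfies*
$$EX_t^+\ge Es_b+\frac{1-P(A_b)}{L}\,m^U-(\eta+\eta_1^{1/L})\,m. \tag{16}$$

At time $t$ the state is positive and exceeds all earlier states, so $E(M\mid\mathcal F_t)\le m+LX_t$. Moreover $P(A_b')\le\eta$, and $M>U$ implies $t\le n$. Hence
$$E[X_t;A_b']\ge\frac{E[M;A_b']}{L}-\eta m=E[s_b;A_b']+\frac{m^U-E[(M-U)^+;A_b]}{L}-\eta m. \tag{17}$$

For $0<x\le u$ put $D=\sup_k|X_k^x-X_k^0|$. By Markov's inequality,
$$P(M+D>U)\le P(M>u)+P(D>(N-1)u)\le\eta_1 .$$
Lemma (A) now gives
$$E\Big(\max_{k\le n}X_k^x-U\Big)^+\le m^U+E[D;\,M+D>U]\le m^U+Lx\,\eta_1^{1/L}.$$
Applying this at time $t$, and using $E[X_t;A_b]\le m$, we find
$$E[(M-U)^+;A_b]\le m^UP(A_b)+Lm\,\eta_1^{1/L}.$$
Substituting in (17) and adding $E[X_t;A_b]\ge E[s_b;A_b]$ proves (16).

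(iii) *Let $\Delta$ be the largest absolute error, over all boundaries, in estimating $Es_b/U$ and $P(A_b)$ by averages over the remaining $K-N$ paths. Then $E\Delta=O((J\log K/K)^{1/2})$, with an absolute constant.*

A boundary is determined by the times $k_i=\min\{k:b_k\le i\delta\}$, $0\le i\le J$, where $k_J=0$ and $\min\emptyset=n+1$. Fix a path, and consider its first state, at time $k$ or later, which exceeds $i\delta$ and all earlier states. If this state is $x$, let $o_i(k)$ be $\lfloor x/\delta\rfloor$ when $x\le u$, and $J+1$ when $x>u$. If there is no such state, let $o_i(k)=J+2$.

The function $o_i$ is nondecreasing, and so has at most $J+2$ jumps. On the fixed path, $s_b$ and $1_{A_b}$ are determined by $\min_io_i(k_i)$. On any $K-N$ paths the boundaries therefore produce at most $(K(J+2)+1)^J$ patterns, whatever the value of $n$.

Assertion (iii) now follows from a standard symmetrization bound [1, Section 3]: if a finite class of functions with values in $[0,1]$ has at most $\nu$ distinct restrictions to any $j$ points, then the expected largest error of an average of $j$ independent observations is at most $2(2\log(2\nu)/j)^{1/2}$.

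Returning to the theorem, we use a mixture which maximizes the empirical score, subject to the empirical frequency of $A_b$ being at most $1/C$. Take the mixture in (i) and replace it, with probability $\min(1,C\Delta)$, by the top boundary. The result meets the empirical constraint, since $(1-C\Delta)^+(C^{-1}+\Delta)\le C^{-1}$. Its empirical score is at least $m_U/C-5\delta-(C+1)U\Delta$. Our mixture thus has
$$Es_b\ge m_U/C-5\delta-(C+2)U\Delta,\qquad P(A_b)\le1/C+\Delta .$$

By (5), $(1-1/C)/L\ge1/C$. Hence (16) shows that the expected payoff, given the sample, is at least
$$m/C-5\delta-((C+2)U+m)\Delta-(\eta+\eta_1^{1/L})m .$$
By (14), (iii) and Jensen's inequality, the expected amount subtracted from $m/C$ is
$$m\cdot O\big(N^{-1/L}+N^3(\log K/K)^{1/2}\big)=m\cdot O(K^{-1/(9L)}),$$
with constants depending only on $\alpha$. This completes the proof.

**6. Concluding. A more general game.** Time-homogeneity cannot simply be dropped from Theorem 1. Start at 1 and toss a fair coin, adding $2^{k-1}$ if toss $k$ is a head and subtracting $2^{n}$ if it is a tail. Every step is a translation, yet $X_k^+$ is the doubling martingale of Section 3.

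When the payoff is a distance, however, we may dispense with both homogeneity and the real line. Let $X_k=f_k(X_{k-1},\xi_k)$ take values in a separable metric space, with a fixed starting point, measurable $f_k$, and independent $\xi_k$ of arbitrary laws. Suppose that
$$\|d(f_k(x,\xi_k),f_k(y,\xi_k))\|_\alpha\le d(x,y)\qquad\text{for all }x,y,k. \tag{18}$$
The payoff is $Z_k=d(X_k,z_k)$, where the $z_k$ are arbitrary fixed points. With $\alpha=\infty$ this includes independent nonnegative rewards, success runs with unequal coins, reflected walks with arbitrary independent steps, and norms of sums of independent random vectors.

THEOREM 4. *Suppose (18) holds with $1<\alpha\le\infty$. Put $L=\alpha/(\alpha-1)$, and let $C^*$ be the positive root of $C^*=1+L+\log(C^*+L)$. Then*
$$E\max_{k\le n}Z_k\le C^*\sup_{t\le n}EZ_t .$$

For proof, let $M=\max_kZ_k$, $m=EM$ and $v=\sup_tEZ_t$. We may suppose $0<v<\infty$, so that $m\le(n+1)v<\infty$. Let $h_k(x)$ be the expected maximum payoff from time $k$ on, starting in state $x$. The proof of Lemma (A) shows that $h_k$ has Lipschitz constant at most $L$. Therefore, with $s=m+Lv$,
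$$h_k(x)\le Eh_k(X_k)+L\,Ed(x,X_k)\le s+L\,d(x,z_k).$$

Applying this when $Z_k$ first exceeds $s$ gives $E[M;M>s]\le sP(M>s)+Lv$, that is, $E(M-s)^+\le Lv$. Stopping when $Z_k$ first exceeds $y$ shows that $P(M>y)\le v/y$ for every $y>0$. Hence
$$m\le\int_0^s\min(1,v/y)\,dy+Lv=v\{1+L+\log(m/v+L)\}.$$
Since $y-\log(y+L)$ is increasing for $y>0$, we conclude that $m/v\le C^*$.

For the positive part of a random walk the same argument, with $s=m$, leads to the equation $y=2+\log y$. Its root $3.146$ agrees with Wittmann's bound [16], and we claim as new only the setting of Theorem 4, not the method. Table 1 compares our constants.

TABLE 1
*Bounds on the ratio of the prophet's return to the value*

| $\alpha$ | $\infty$ | 4 | 3 | 2 | 1.5 | 1.1 |
|---|---|---|---|---|---|---|
| $C$ (Theorem 1, exact) | 2.718 | 3.160 | 3.375 | 4.000 | 5.196 | 13.981 |
| $1+C$ (Theorem 2, exact) | 3.718 | 4.160 | 4.375 | 5.000 | 6.196 | 14.981 |
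| $C^*$ (Theorem 4) | 3.505 | 4.009 | 4.249 | 4.937 | 6.222 | 15.268 |

We have not determined the best constant in Theorem 4. The multiplicative game of Section 3, with $w=0$, shows that it is at least $L$. Thus $C^*$ is asymptotically exact as $\alpha\downarrow1$.

Even for $\alpha=\infty$ the classical factor 2 fails, and a success run again shows why. Let $a=1-e^{-2}$ and $X_0=1$. For $n$ tosses let a head add $a/n$ and a tail reset the state to zero. Choose the coins so that the first $k$ tosses are all heads with probability $P_k=(1-a)/(1-a+ka/n)$. At one last step replace the state by $a/\varepsilon$ with probability $\varepsilon$, and by zero otherwise.

After a tail the state stays below $a$ until the last step, so it is best to wait. Planning to stop after $k$ initial heads therefore yields
$$P_k(1+ka/n)+(1-P_k)a=1,$$
and the value is 1. As $n\to\infty$ and $\varepsilon\to0$, the prophet's return tends to
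$$1+(1-a)\log\frac1{1-a}+a=2+e^{-2}.$$

REFERENCES

[1] BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

[2] DARLING, D. A., LIGGETT, T. and TAYLOR, H. M. (1972). Optimal stopping for partial sums. *Ann. Math. Statist.* **43** 1363–1368.

[3] DHANGWATNOTAI, P., ROUGHGARDEN, T. and YAN, Q. (2015). Revenue maximization with a single sample. *Games Econom. Behav.* **91** 318–333.

[4] FERGUSON, T. S. (1976). Stopping a sum during a success run. *Ann. Statist.* **4** 252–264.

[5] HILL, T. P. and KERTZ, R. P. (1983). Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. Amer. Math. Soc.* **278** 197–207.

[6] IMMORLICA, N., SINGLA, S. and WAGGONER, B. (2020). Prophet inequalities with linear correlations and augmentations. *Proc. 21st ACM Conf. Economics and Computation.*

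[7] KLASS, M. J. (1989). Maximizing $E\max_{1\le k\le n}S_k^+/ES_n^+$: a prophet inequality for sums of i.i.d. mean zero variates. *Ann. Probab.* **17** 1243–1247.

[8] KLEER, P., VAN LEEUWAARDEN, J. and NOORDENBOS, D. (2026). Sample-based prophet inequalities for random walks. arXiv:2609.26017.

[9] KLEINBERG, R. and WEINBERG, S. M. (2012). Matroid prophet inequalities. *Proc. 44th ACM Symp. Theory of Computing.* Numbering as in arXiv:1201.4764.

[10] KRENGEL, U. and SUCHESTON, L. (1978). On semiamarts, amarts, and processes with finite value. In *Probability on Banach Spaces* 197–266. Dekker, New York.

[11] LIVANOS, V., PATTON, K. and SINGLA, S. (2024). Improved mechanisms and prophet inequalities for graphical dependencies. arXiv:2406.05077.

[12] RINOTT, Y. and SAMUEL-CAHN, E. (1987). Comparisons of optimal stopping values and prophet inequalities for negatively dependent random variables. *Ann. Statist.* **15** 1482–1490.

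[13] ROSS, S. M. (1975). A note on optimal stopping for success runs. *Ann. Statist.* **3** 793–795.

[14] SCHWEIZER, N. and SZECH, N. (2019). Performance bounds for optimal sales mechanisms beyond the monotone hazard rate condition. *J. Math. Econom.* **82** 202–213.

[15] STARR, N. (1972). How to win a war if you must: optimal stopping based on success runs. *Ann. Math. Statist.* **43** 1884–1893.

[16] WITTMANN, R. (1995). Prophet inequalities for dependent random variables. *Stochastics Stochastics Rep.* **52** 283–293.
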